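# Hubs and the spectral edge of directed complex networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large dynamical system loses stability through the eigenvalues at the edge of its spectrum. We determine the local statistics of these eigenvalues, away from the real axis, for directed random networks with independent links and arbitrary expected degrees $k_i$. We assume that $\sum k_i^2/\sum k_i\to\infty$ and $k_{\max}^2/\sum k_i^2\to0$, and that the link weights have zero first and third moments and a finite fourth moment. The possible limits form an infinite-dimensional family of distinct point processes, labelled by the shares of the hubs in $\sum k_i^4$. We find their densities in closed form. The usual Ginibre statistics hold if and only if $k_{\max}^4/\sum k_i^4\to0$. For power-law degrees they hold at exponents $\alpha\ge5$, while every $\alpha\in[3,5)$ has its own universality class. For the Barabási–Albert degree sequence, the result is valid at fixed mean degree. For complex Gaussian entries and a dominant hub, we also obtain the limit law of the spectral radius.

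## I. Introduction

Since May [1], the stability of a system with many components has been studied by treating its Jacobian as a random matrix. One would therefore like to know which features of the interaction network control the outermost eigenvalues.

On the macroscopic scale the answer is simple. For uncorrelated weights, Baron [2] found by a replica calculation that the spectrum fills a disc of radius $\sigma\sqrt{1+s^2}$, where $s^2$ is the relative variance of the degrees (see also [3]). For Barabási–Albert degrees, where $s^2$ diverges, he obtained a density with a Gaussian tail and no edge. Rigorous limiting densities are known for bounded variance profiles [4] and for directed Chung–Lu graphs with comparable degrees [5]. The latter work lists power-law degrees as an open direction.

On the scale of individual eigenvalues, Ginibre edge statistics have been proved for i.i.d. matrices [6] and for Erdős–Rényi digraphs of polynomially large mean degree [7]. The closest precedent for a departure from them is the complex Ginibre matrix with critically tuned additive spikes [8]. Also related are the outliers of certain rank-one perturbations, which are zeros of a Gaussian power series [9,10].

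Here we classify the edge statistics of heterogeneous directed networks, under the assumptions of Section II. The position of the edge depends only on the second moment of the degrees. Its width depends on the fourth moment, and its statistics remember every hub that holds a finite share of that moment. Scale-free networks thus leave the Ginibre class without any tuning.

Sections II and III define the ensemble and outline the method. Section IV states the general theorems, which are specialised to power-law and Barabási–Albert degrees in Sections V and VI. Section VII concerns stability, and Section VIII lists open cases. The theorems are proved in the Supplemental Material (SM).

## II. Random matrix ensemble

### A. Directed network with given expected degrees

Let $k_1\ge\dots\ge k_N>0$, $p=N^{-1}\sum k_i$ and $1+s^2=\sum k_i^2/(Np^2)$. Independently for each ordered pair $(i,j)$, including $i=j$, draw a Poisson number of links with mean $k_ik_j/(pN)$. If all these means are at most one, a Bernoulli number may be used instead. Each link carries an independent copy of $\sigma\zeta/\sqrt p$, where $\zeta$ is a fixed real variable with $\mathbb E\zeta=\mathbb E\zeta^3=0$, $\mathbb E\zeta^2=1$ and $\mathbb E\zeta^4<\infty$. The element $a_{ij}$ is the sum of these weights.

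Put
$$w_i=\frac{k_i^2}{\sum_jk_j^2},\qquad \epsilon=\Big(\sum_iw_i^2\Big)^{1/2},\qquad W=\operatorname{diag}(w_i),$$
and let $\xi_{ij}$ be $a_{ij}$ divided by its standard deviation. Then $a$ is similar to $\sigma\sqrt{1+s^2}\,A$, where
$$A=\xi W^{1/2}.\tag{1}$$
We work with (1) under the following assumption.

**(E)** Either the $\xi_{ij}$ are independent standard complex Gaussians, or they are independent and real, with
$$\mathbb E\xi_{ij}=\mathbb E\xi_{ij}^3=0,\qquad \mathbb E\xi_{ij}^2=1,\qquad \mathbb E\xi_{ij}^4\le\frac{\beta}{\sqrt{w_iw_j}},\qquad\beta=\beta_N\to0 .$$

For the network one may take $\beta=3\epsilon+\mathbb E\zeta^4/[p(1+s^2)]$. So (E) holds when $\epsilon\to0$ and $p(1+s^2)\to\infty$, however slowly. Real Gaussian $\xi$ gives the annealed ensemble of [2, Eq. (9)] with $\mu=\Gamma=0$. The unannealed ensemble of [2], in which every link is reciprocated, is not covered.

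### B. Shares of the hubs

**(D)** As $N\to\infty$, $\epsilon\to0$ and $w_i/\epsilon\to\theta_i$ for every $i\ge1$.

Since $w_1\le\epsilon\le\sqrt{w_1}$, the first condition says that $k_1^2/\sum k_j^2\to0$. The second always holds along a subsequence, and $\theta_i^2=\lim k_i^4/\sum_jk_j^4$. The limit lies in
$$\Delta=\Big\{\theta_1\ge\theta_2\ge\dots\ge0:\ \sum_{i\ge1}\theta_i^2\le1\Big\}.$$
Set $\theta_0=(1-\sum_{i\ge1}\theta_i^2)^{1/2}$. Let $x_\theta=-\sum_{i\geq1}\theta_i$ if $\theta_0=0$, and $x_\theta=-\infty$ otherwise. The limit process will live on $\mathbb H_\theta=\{z:2\operatorname{Re}z>x_\theta\}$, which is a half-plane or the whole plane.

## III. Calculating the edge statistics

For $|\omega_0|=1$, let $\Pi_N(\omega_0)$ be the multiset of points $z$ such that $\omega_0(1+\epsilon z)$ is an eigenvalue of $A$. Convergence of point processes always means convergence in law for the vague topology.

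The main step shows that, in the Gaussian case, the nodes other than the hubs matter only through $\sum w_i$ and $\sum w_i^2$. We can therefore keep $K$ hubs and replace the remaining nodes by $K$ equal nodes together with a very large number of very light ones. The light nodes can then be integrated out. A second comparison passes from Gaussian to sparse entries.

This leaves the following model. Define
$$\theta^K=(\theta_1,\dots,\theta_K,\underbrace{\eta_K,\dots,\eta_K}_{K}),\qquad \eta_K^2=\frac1K\Big(1-\sum_{i=1}^K\theta_i^2\Big),$$
and let $L$ be the sum of the entries of $\theta^K$. Let $\mathcal X(z)$ be a $2K\times2K$ matrix of independent centred complex Gaussian analytic functions on $2\operatorname{Re}z>-L$, with
$$\mathbb E\,\mathcal X_{ab}(z)\overline{\mathcal X_{ab}(z')}=\frac1{L+z+\bar z'},\qquad \mathbb E\,\mathcal X_{ab}(z)\mathcal X_{ab}(z')=0.\tag{2}$$
We write $\Pi^K$ for the zeros of $\det[I-\mathcal X(z)\operatorname{diag}(\theta^K)^{1/2}]$. Zeros of determinants of Gaussian analytic matrices, without the identity term, were studied by Krishnapur [11].

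## IV. General results

### A. Classification of the edge

**Theorem 1.** *For every $\theta\in\Delta$, the processes $\Pi^K$ converge on $\mathbb H_\theta$, as $K\to\infty$, to a point process $\Pi_\theta$.*

*Assume (E) and (D), and fix $m$. Let $\omega_1,\dots,\omega_m$ be points of the unit circle, possibly depending on $N$, with $\operatorname{Im}\omega_a/\epsilon\to\infty$ and $|\omega_a-\omega_b|/\epsilon\to\infty$ for $a\ne b$. Then $\Pi_N(\omega_1),\dots,\Pi_N(\omega_m)$ converge jointly on $\mathbb H_\theta$ to independent copies of $\Pi_\theta$.*

### B. Eigenvalue density at the edge

Let $E_1,E_2,\dots$ be standard exponential variables and $G_0$ a standard normal variable, all independent. Let $f_\theta$ be the density of
$$Z_\theta=\theta_0G_0+\sum_{i\ge1}\theta_i(E_i-1),$$
and put
$$\phi_\theta(t)=e^{-\theta_0^2t^2/2}\prod_{i\ge1}(1+\theta_it)e^{-\theta_it},\qquad g_\theta(x)=\int_0^\infty e^{-xt}\phi_\theta(t)\,dt .$$
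The $f_\theta$ are Pólya frequency functions. The function $\phi_\theta$ also governs the birthday problem with unequal probabilities [12].

**Theorem 2.** *The mean density of $\Pi_\theta$ is*
$$\rho_\theta(z)=\frac1\pi f_\theta(2\operatorname{Re}z)\,g_\theta(2\operatorname{Re}z).\tag{3}$$
*Its restriction to any right half-plane determines $\theta$. In particular, the processes $\Pi_\theta$ are pairwise distinct.*

Equal degrees show that $\Pi_0$ is the edge process of the complex Ginibre ensemble, and (3) then gives the familiar profile $\pi^{-1}\mathbb P(G_0>2\operatorname{Re}z)$. At the other extreme, $\theta=(1,0,\dots)$ gives a half-plane version of the process in [9,10].

### C. Outermost eigenvalue

**Theorem 3.** *Let $\xi$ be complex Gaussian, and assume (D) with $\theta_1>\theta_2$. Put $\ell=\ln(1/w_1)$. The eigenvalues $\lambda_j$ of $A$ satisfy, for every real $y$,*
$$\mathbb P\Big(\max_j|\lambda_j|^2\le1+w_1(\ell-\ln\ell+y)\Big)\to e^{-c_\theta e^{-y}},\qquad c_\theta=e^{-1+\theta_0^2/(2\theta_1^2)}\prod_{i\ge2}\frac{e^{-\theta_i/\theta_1}}{1-\theta_i/\theta_1}.$$

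## V. Breakdown of Ginibre statistics due to hubs

Applying Theorems 1 and 2 along subsequences gives a sharp criterion.

**Corollary 4.** *Assume (E), $\epsilon\to0$ and $\operatorname{Im}\omega_0/\epsilon\to\infty$. Then $\Pi_N(\omega_0)$ converges to the Ginibre edge process if and only if $k_1^4/\sum_ik_i^4\to0$.*

Consider the power-law sequence $k_i\propto i^{-1/(\alpha-1)}$, with degree exponent $\alpha\ge3$, and suppose that $p(1+s^2)\to\infty$. Evaluating the sums gives:

| Exponent | Edge width $\epsilon$ | Limit |
|---|---|---|
| $\alpha>5$ | $\asymp N^{-1/2}$ | Ginibre |
| $\alpha=5$ | $\asymp(\ln N/N)^{1/2}$ | Ginibre |
| $3<\alpha<5$ | $\asymp N^{-(\alpha-3)/(\alpha-1)}$ | $\theta_i\propto i^{-2/(\alpha-1)}$, $\theta_0=0$ |
| $\alpha=3$ | $\asymp1/\ln N$ | $\theta_i\propto1/i$, $\theta_0=0$ |

In the last two rows $\mathbb H_\theta=\mathbb C$, and the class changes with $\alpha$. Outside the edge, the density decays exponentially instead of as a Gaussian (SM Section S7).

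## VI. Diverging heterogeneity: Barabási–Albert degrees

For $k_i\propto i^{-1/2}$ we have $1+s^2=\frac14H_N+o(1)$, where $H_N=\sum_{i\le N}1/i$. The network of Section II therefore satisfies (E) and (D) even at fixed $p$.

Here $\sum(E_i-1)/i$ is a centred Gumbel variable, and $\prod(1+t/i)e^{-t/i}=e^{-\gamma_Et}/\Gamma(1+t)$, where $\gamma_E$ is Euler's constant. In the coordinate $\omega_0(1+z/H_N)$, the density (3) becomes
$$\frac1\pi\,y\,e^{-y}\int_0^\infty\frac{y^t}{\Gamma(1+t)}\,dt,\qquad y=e^{-2\operatorname{Re}z-\gamma_E}.\tag{4}$$
Towards the interior, (4) is asymptotic to $y/\pi$, which matches the Gaussian tail found in [2]. Equation (4) describes how that tail ends.

For the complex Gaussian ensemble with these degrees, $c_\theta=e^{-\gamma_E}$. By Theorem 3, the spectral radius $\varrho$ of $\sigma\sqrt{1+s^2}A$ is such that
$$4\varrho^2/\sigma^2-\ln N-\ln\ln N+\ln\ln\ln N$$
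converges to a standard Gumbel variable.

## VII. Applications: hubs and stability

The macroscopic criterion declares $\dot x=-x+ax$ stable when $\sigma\sqrt{1+s^2}<1$. A margin larger than $\epsilon$ is in fact necessary.

**Corollary 5.** *Under (E) and (D), $(\max_j\operatorname{Re}\lambda_j-1)/\epsilon\to\infty$ in probability.*

*Proof.* Take $\omega_a=\exp(\mathrm ia\epsilon^{3/4})$ for $a=1,\dots,m$. For bounded $z$, $\operatorname{Re}[\omega_a(1+\epsilon z)]=1+\epsilon\operatorname{Re}z+o(\epsilon)$. Given $y$, Eq. (3) shows that each of the $m$ independent limits has a point with $\operatorname{Re}z>y$ with the same positive probability. Now let $m\to\infty$. ∎

Thus, for any fixed $C$, the system is unstable with probability tending to one at $\sigma\sqrt{1+s^2}=1-C\epsilon$. For Barabási–Albert degrees this happens at a distance $C/\ln N$ inside the predicted stable region.

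## VIII. Outlook

We have not treated edge points within $O(\epsilon)$ of the real axis, non-zero mean weights, reciprocated or correlated links, or bounded $p(1+s^2)$. Section VI concerns independent links with the Barabási–Albert degrees, and not the preferential attachment graph itself. It also remains to extend Theorem 3 to real sparse networks and to the rightmost eigenvalue.

---

# Supplemental Material

## S1. Overview

Section S2 computes the exact density for complex Gaussian entries. Sections S3–S5 prove Theorem 1 for real or complex Gaussian entries, and Section S6 completes its proof. Sections S7 and S8 prove Theorems 2 and 3.

Constants $c,C>0$ may depend on $\theta$ and on the objects $D,m,\Phi,M$ fixed in Section S3. They never depend on $N$, $K$ or the number of nodes. We use the following standard facts.

**(F1)** If $\sqrt nX$ is an $n\times n$ standard real or complex Gaussian matrix, then for fixed $j,l$ one has $\|X^j\|\le j+1+o(1)$ [13] and $n^{-1}\operatorname{tr}X^j(X^l)^*\to\delta_{jl}$, in probability.

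**(F2)** For independent standard Gaussians $g_l$ and vectors $h_l$ in a Hilbert space, $\mathbb E\|\sum g_lh_l\|^q\le C_q(\sum\|h_l\|^2)^{q/2}$.

**(F3)** Let $h$ be a Hilbert-space-valued polynomial of degree at most two in the entries of two independent Haar special orthogonal matrices, of sizes at least three. Then $\mathbb P(\|h\|^{16}\ge c\,\mathbb E\|h\|^{16})\ge c$, with $c$ absolute.

For (F3), recall that the log-Sobolev constant of $SO(n)$ is $O(1/n)$ [14], while quadratic polynomials involve only Laplace eigenvalues $O(n)$. Hypercontractivity and Minkowski's inequality give $\|h\|_{L^{16}}\le C\|h\|_{L^2}$, and the Paley–Zygmund inequality applies.

## S2. Exact density for complex Gaussian entries

**Lemma S1.** *The densities $f_\theta$ are uniformly bounded. If $\theta^{(n)}\to\theta$ coordinatewise in $\Delta$, then $\phi_{\theta^{(n)}}\to\phi_\theta$ locally uniformly and $Z_{\theta^{(n)}}\to Z_\theta$ in law. For each $x>x_\theta$ and all large $n$, $\phi_{\theta^{(n)}}(t)\le C_xe^{xt}$ for $t\ge0$. Consequently $g_{\theta^{(n)}}\to g_\theta$ locally uniformly on $(x_\theta,\infty)$.*

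*Proof.* Each $f_\theta$ is log-concave with unit variance, hence bounded by an absolute constant. Write
$$\phi_\theta(t)=e^{-t^2/2}\prod_{i\geq1}(1+\theta_it)e^{-\theta_it+\theta_i^2t^2/2}.$$
Since $\sum_{i>K}\theta_i^3\le K^{-1/2}$ throughout $\Delta$, the functions $\phi$ converge. So do the characteristic functions $1/\phi(-\mathrm it)$ of the variables $Z$.

Finally, $t^{-1}\ln\phi_\theta(t)$ decreases to $x_\theta$. Choose $T$ at which it is below $x$. By concavity, $\ln\phi_{\theta^{(n)}}(t)\le xt$ for all $t\ge T$ and large $n$. ∎

The lemma applies to $w/\epsilon$ and to the decreasing rearrangement of $\theta^K$.

For $v=(v_1,\dots,v_n)$ with positive entries, put $V=\operatorname{diag}(v)$. Let $F_v$ be the density of $\sum v_iE_i$, and let
$$P_v(t)=\prod_i(1+tv_i),\qquad G_v(r)=\int_0^\infty e^{-rt}P_v(t)\,dt,\qquad U_v(r)=\mathbb E\ln\big|\det(I-r^{-1/2}\xi V^{1/2})\big|^2,$$
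with $\xi$ complex Gaussian. Zero entries may be added to $v$ without changing these functions. Related density formulae for invariant ensembles appear in [15,16].

**Proposition S2.** *We have $U_v\ge0$ and $U_v(r)=\int_r^\infty(r'-r)F_vG_v\,dr'$. The mean density $\rho$ of the eigenvalues of $\xi V^{1/2}$ satisfies, at $|\omega|^2=r$,*
$$\pi\rho=(rU_v')'=rF_vG_v-\int_r^\infty F_vG_v .\tag{S1}$$

*Proof.* Rotation invariance and Jensen's formula give $U_v=\mathbb E\sum_j\ln^+(|\lambda_j|^2/r)$. Hence $U_v\geq0$ and $\pi\rho=(rU_v')'$. Expanding in principal minors, which are orthogonal, gives
$$\mathbb E|\det(I-\omega^{-1}\xi V^{1/2})|^2=\sum_kk!\,e_k(v)r^{-k}=rG_v(r),\tag{S2}$$
where $e_k$ is the elementary symmetric polynomial.

We use one step of the Schur decomposition, as in [17]. For a unit vector $u$, put $q=u^*Vu$. The vector $\xi V^{1/2}u$ has density $(\pi q)^{-n}e^{-r/q}$ at $\omega u$. Conditionally on this value, the compression $B_u$ to $u^\perp$ has independent centred Gaussian rows with covariance $V_u=V-Vuu^*V/q$. The Jacobian is $|\det(\omega-B_u)|^2$, and projective space has volume $\pi^{n-1}/(n-1)!$. Thus, for $h\ge0$,
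$$\mathbb E\sum_jh(\lambda_j;\{\lambda_l\}_{l\ne j})=\int d^2\omega\int du\,\frac{e^{-r/q}}{\pi(n-1)!\,q^n}\,\mathbb E\big[|\det(\omega-B_u)|^2h(\omega;\operatorname{spec}B_u)\big],\tag{S3}$$
where $du$ is the uniform probability on the sphere. Moreover,
$$\det(I+tV_u)=P_v(t)\sum_i\frac{v_i|u_i|^2}{q(1+tv_i)}.\tag{S4}$$

Drop the subscript $v$. Let $F_i$ denote $F$ with $v_i$ repeated once more, and let $G_i$ denote $G$ with $v_i$ deleted. The vector $(E_j)$ is $(|u_j|^2)$ times an independent Gamma$(n)$ variable. Weighting its law by $E_i$ gives
$$F_i(r)=\int du\,\frac{r^n|u_i|^2e^{-r/q}}{(n-1)!\,q^{n+1}}.$$
So (S2)–(S4) yield $\pi\rho=\sum_iv_iF_iG_i$. The definitions also give
$$v_iF_i'=F-F_i,\qquad v_iG_i'=G_i-G,\qquad rF=\sum v_iF_i,\qquad rG=1+\sum v_iG_i .$$
Therefore
$$rU'''+2U''=(\pi\rho)'=\sum_i(FG_i-F_iG)=F\,(rG)'+G\,(rF)'=r(FG)'+2FG .$$
It follows that $r^2(U''-FG)$ is constant. The constant is zero, because $F$ and $\rho$, and hence $U,U',U''$, decay exponentially. ∎

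## S3. Resolvent and test functions

Fix an open disc $D$ with $\bar D\subset\mathbb H_\theta$. Let $\mathcal C$ consist of $m$ copies of $\partial D$, with $\omega=\omega_a(1+\epsilon z)$ on the $a$th copy. Write $\|\cdot\|$ for the Sobolev norm of $H^1(\mathcal C)$. It is a Hilbert norm, and we scale it so that $\|fg\|\le\|f\|\|g\|$.

We now let the node weights vary at fixed $\epsilon$. Write $w_k=\epsilon\tau_k^2$ and $A=\sqrt\epsilon\,\xi\tau$, where $\tau$ is real and diagonal. A node with $\tau_k=0$ only contributes a zero eigenvalue. Define
$$Y=\sqrt\epsilon\,(\omega-A)^{-1}\xi .$$
Then
$$\omega Y=\sqrt\epsilon\,(\xi+Y\tau\xi)=\sqrt\epsilon\,(\xi+\xi\tau Y),\qquad\omega(\omega-A)^{-1}=I+Y\tau .\tag{S5}$$
Replacing $\tau$ by $\tau+\delta$ has the effect
$$\det(\omega-A)\to\det(\omega-A)\det(I-Y\delta),\qquad Y\to(I-Y\delta)^{-1}Y.\tag{S6}$$

Call the nodes $1,\dots,K$ hubs. Put $\pi_k=w_k$ for hubs and $\pi_k=w_k+\tau_k^4$ for the other nodes, and set
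$$\mathcal N=\sum_{k,l}\pi_k\pi_l\|Y_{kl}\|^{16},$$
with $\mathcal N=\infty$ if an eigenvalue lies on $\mathcal C$.

Let $\mathbf p$ list finitely many of the power sums $\sum_{z\in\Pi_N(\omega_a)\cap D}z^j$, $j\ge0$. Let $\Phi$ be a smooth function with values in $[0,1]$ and bounded derivatives. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty]$. Our test function is
$$\Psi=\Phi(\mathbf p)\,\chi(\mathcal N/M),\qquad M\geq1 .$$
A bound on $\mathcal N$ bounds $\tau Y\tau$, and hence the resolvent by (S5), locally uniformly in $(\xi,\tau)$. So $\mathcal N\to\infty$ whenever an eigenvalue approaches $\mathcal C$, and $\Psi$ is smooth in $(\xi,\tau)$.

## S4. Rearranging the degrees

**Proposition S3.** *Let $\xi$ be real or complex Gaussian, and fix the hub weights. Let $u,u'$ be two lists of the values $u_a=w_a/\epsilon$ on the other nodes, possibly of different lengths. Suppose that the total weight is one in both cases, that $\sum u_a^2=\sum u_a'^2\le1$, and that $\sum u_a^3$ and $\sum u_a'^3$ are at most a small constant $c$. Then*
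$$|\mathbb E\Psi(u)-\mathbb E\Psi(u')|\le C\Big(\sum u_a^3+\sum u_a'^3\Big).$$

*Proof. Step 1: bounded derivatives.* Let $J$ be a set of three non-hub nodes. We vary only $t=(\tau_a)_{a\in J}$, within $[-t_0,t_0]^3$, where $t_0$ is a small constant. We also regard $t$ as a diagonal matrix. Put $\|Y_{\cdot a}\|_\pi^{16}=\sum_{k\notin J}\pi_k\|Y_{ka}\|^{16}$, and similarly for rows. Let
$$h(t)=1+\max_{a,b\in J}\big\{\|Y_{ab}\|,\ \|Y_{\cdot a}\|_\pi,\ \|Y_{a\cdot}\|_\pi\big\}.$$

Suppose that $\mathcal N(t)\le2M$. Since $\pi_a\ge t_a^4$,
$$\|Y_{\cdot a}\|_\pi+\|Y_{a\cdot}\|_\pi\le C|t_a|^{-1/4},\qquad\|Y_{ab}\|\le C|t_at_b|^{-1/4}.$$
By (S6), the value of $Y$ at $t=0$ is $Y^0=Y-YtY+YtYtY-\cdots$. Each internal index $a$ contributes a factor at most $C|t_a|^{1/2}$. For small $t_0$ the series therefore converges, and $\mathcal N(0)\le3M$.

Conversely, $Y=Y^0+Y^0(t+tYt)Y^0$, and the entries of $t+tYt$ are bounded. Hence $h(t)\le Ch(0)^2$.

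Equation (S6) also gives $\partial_{t_a}Y_{kl}=Y_{ka}Y_{al}$ and $\partial_{t_a}\ln\det(\omega-A)=-Y_{aa}$. The power sums are contour integrals of $z^j\partial_z\ln\det(\omega-A)$. So every $t$-derivative of $\Psi$ of order at most eight is bounded by
$$Ch(t)^C\mathbf 1_{\mathcal N(t)\le2M}\le C'h(0)^{2C}\mathbf 1_{\mathcal N(0)\le3M}.\tag{S7}$$

Condition on the entries $\xi_{kl}$ with $k,l\notin J$. These determine $\mathcal N(0)$ and the corresponding $Y^0_{kl}$. For $a,b\in J$ and $k\notin J$, (S5) reads
$$\omega Y^0_{ka}=\sqrt\epsilon\,\xi_{ka}+\sum_{l\notin J}Y^0_{kl}\sqrt{w_l}\,\xi_{la},\qquad \omega Y^0_{ab}=\sqrt\epsilon\,\xi_{ab}+\sum_{l\notin J}\xi_{al}\sqrt{w_l}\,Y^0_{lb},$$
with a similar formula for $Y^0_{ak}$. In each sum, the Gaussians are independent of their coefficients. Since $w\le\pi$ and $\sum\pi_k\le3$, fact (F2) and the inequalities of Hölder and Minkowski bound every conditional moment of $h(0)$ on $\{\mathcal N(0)\le3M\}$. Thus (S7) has bounded mean, and $\mathbb E\Psi$ has bounded derivatives up to order eight.

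*Step 2: symmetry.* The function $\mathbb E\Psi$ is symmetric in the $t_a$. It is also even in each of them, as one sees by changing the sign of a column of $\xi$. For an even function $f$, $f'(t)/t=\int_0^1f''(yt)\,dy$. Applying this repeatedly shows that $\mathcal F=\mathbb E\Psi$ has bounded derivatives up to order four in $u_a=t_a^2$.

Label $J$ as $\{1,2,3\}$ for the moment. The vector field
$$\mathcal L=(u_2-u_3)\partial_1+(u_3-u_1)\partial_2+(u_1-u_2)\partial_3$$
generates the circles on which $\sum u_a$ and $\sum u_a^2$ are constant. The function $\mathcal L\mathcal F$ is antisymmetric, so it vanishes on the three planes $u_a=u_b$. Dividing successively by the three linear factors gives
$$|\mathcal L\mathcal F|\le C\prod_{a<b}|u_a-u_b|=\frac C3\Big|\mathcal L\sum_a u_a^3\Big| .\tag{S8}$$

*Step 3: reduction to a common list.* Write $S(v)=\sum v_a^3$. Consider the nonnegative lists $v$ that have the same length, sum and sum of squares as $u$, and satisfy
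$$|\mathcal F(v)-\mathcal F(u)|\le C\,[S(u)-S(v)].$$
They form a nonempty compact set. Their entries are at most $c^{1/3}$, which we take smaller than $t_0^2$. Let $v$ minimise $S$ on this set.

On one of the circles above, $S$ is a constant plus a multiple of $\cos3\varphi$, where $\varphi$ is the angle. Its only local minima are the points where the two largest coordinates coincide. If $v_a>v_b\ge v_d>0$ for three distinct indices, a short move along their circle would therefore decrease $S$. By (S8) it would stay in the set, which is impossible.

So the positive entries of $v$ are $j\geq1$ copies of some number $b$, and at most one further entry $yb$ with $y<1$. The ratio
$$\frac{(\sum v_a)^2}{\sum v_a^2}=\frac{(j+y)^2}{j+y^2}$$
increases strictly from $j$ to $j+1$ as $y$ goes from $0$ to $1$. The two sums thus determine $j$, $y$ and $b$. Starting from $u'$ leads to the same list, up to order and zeros, and these do not affect $\mathcal F$. ∎

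## S5. The reference network

### A. Integrating out the light nodes

Fix a large $K$. Keep the hubs $w_1,\dots,w_K$. Replace the other nodes by $K$ *middle* nodes of weight $\eta\epsilon$ and $n$ *light* nodes of weight $d/n$, where
$$K\eta\epsilon+d=\sum_{i>K}w_i,\qquad K\eta^2\epsilon^2+d^2/n=\sum_{i>K}w_i^2 .$$
For large $N$, and $n$ large enough, there is a solution with $0<\eta\le K^{-1/2}$. As $n\to\infty$ and then $N\to\infty$, we have $\eta\to\eta_K$ and $(1-d)/\epsilon\to L$. By Lemma S1, $\bar D\subset\{2\operatorname{Re}z>-L\}$ for large $K$.

First set the weights of the hubs and middle nodes to zero. We may also do this for one or two light nodes, which does not change the limits below. Let $\sqrt nX$ be the block of $\xi$ on the remaining nodes. For nodes $a,b$ of zero weight,
$$Y_{ab}=\sqrt\epsilon\sum_{j\ge0}d^{j/2}\omega^{-j-1}g^{(j)}_{ab},\qquad g^{(0)}_{ab}=\xi_{ab},\qquad g^{(j)}_{ab}=n^{-1/2}\xi_{a\cdot}X^{j-1}\xi_{\cdot b}.$$
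Given $X$ and the columns $\xi_{\cdot b}$, the coefficients are jointly Gaussian. By (F1), they converge as $n\to\infty$ to independent standard Gaussians, as in [9]. Fact (F1) and submultiplicativity also control the tail of the series, and exclude eigenvalues, on compact subsets of $|\omega|^2>d$.

The limiting entries are Gaussian analytic functions with covariance $\epsilon/(\omega\bar\omega'-d)$. In the real case they also have pseudo-covariance $\epsilon/(\omega\omega'-d)$. As $N\to\infty$, the covariance tends to (2) at a single edge point and to zero between different edge points. The pseudo-covariance tends to zero, because $|\omega_a\omega_b-1|\ge\operatorname{Im}\omega_a+\operatorname{Im}\omega_b\gg\epsilon$.

Choose $n=n(N)$ growing fast enough. Then $Y$ converges in law, locally uniformly, to an independent copy of $\mathcal X$ at each edge point. Restore the weights by (S6) and apply Hurwitz's theorem. The edge processes of the reference network converge to independent copies of $\Pi^K$.

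### B. A bound that is uniform in $K$

Let $v$ be $\theta^K$ with at most two of the entries $\eta_K$ set to zero, keeping $L$ unchanged. At fixed $z$, the matrix $\mathcal X(z)$ has independent complex Gaussian entries of variance $1/(L+x)$, where $x=2\operatorname{Re}z$. By Proposition S2, the zeros of $\det(I-\mathcal XV^{1/2})$ therefore have mean density
$$\frac1{4\pi}\nabla_z^2\,U_v(L+x)=\frac1\pi(F_vG_v)(L+x)\le C\tag{S9}$$
on compact subsets of $\mathbb H_\theta$, for large $K$. Here $F_v$ is log-concave with variance at least $1-2/K$, and $G_v(L+x)\le g_{\theta^K}(x)$ is bounded by Lemma S1.

For nodes $a,b$ of zero weight, possibly equal, put
$$\mathcal Y=\mathcal X_{ab}+\mathcal X_{a\cdot}V^{1/2}(I-\mathcal XV^{1/2})^{-1}\mathcal X_{\cdot b}.$$
Its law does not depend on whether $a=b$.

**Lemma S4.** *The variables $\|\mathcal Y\|$ are tight as $K\to\infty$.*

*Proof.* Appending an entry $1$ to $v$ multiplies the determinant by a copy of $1-\mathcal Y$. The law of $\mathcal Y(z)$ is rotation invariant, so
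$$\mathbb E\ln^+|\mathcal Y(z)|^2=\mathbb E\ln|1-\mathcal Y(z)|^2=(U_{(v,1)}-U_v)(L+x)\le U_{(v,1)}(L+x).$$
Since $G$ is decreasing, Proposition S2 bounds the right side by
$$\mathbb E(Z_{\theta^K}+E_0-x)^+\int_0^\infty e^{-xt}(1+t)\phi_{\theta^K}(t)\,dt,$$
where $E_0$ is a further exponential variable. By Lemma S1 this is bounded, locally uniformly in $z$.

Choose a disc $D'$ with $\bar D\subset D'$ and $\bar D'\subset\mathbb H_\theta$. Let $Q$ be the monic polynomial whose roots are the zeros of the determinant in $D'$. By (S9), $\deg Q$ has bounded mean. The function $Q\mathcal Y$ is holomorphic in $D'$, and $\int_{D'}\ln^+|Q\mathcal Y|$ has bounded mean. By subharmonicity, the supremum of $|Q\mathcal Y|$ on an intermediate disc is tight.

By (S9) again, with probability $1-O(\delta)$ no root lies within $\delta$ of $\partial D$. In that case $|Q|\ge(\delta/2)^{\deg Q}$ within $\delta/2$ of $\partial D$. Cauchy's estimate finishes the proof. ∎

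Call a family $X_{K,N}$ *controlled* if $\lim_{M\to\infty}\limsup_K\limsup_N\mathbb P(X_{K,N}>M)=0$.

**Lemma S5.** *For the reference network, $\mathcal N$ is controlled.*

*Proof.* Let $k,l$ be non-hub nodes, and set their weights to zero. By Section S5 A and (S9), each entry of the block of $Y$ on $\{k,l\}$ converges in law, in $H^1(\mathcal C)$, to $\mathcal Y$. These entries are controlled by Lemma S4. Restoring the weights by (S6) preserves this, because $\tau_k,\tau_l\le K^{-1/4}$. So $\|Y_{kl}\|$ is controlled. If $k$ or $l$ is a hub, Section S5 A shows that $\|Y_{kl}\|$ is tight in $N$ for each fixed $K$.

Let $O$ fix the hubs and act on the middle and light nodes by independent Haar elements of $SO(K)$ and $SO(n)$. Then $OYO^T$ has the same law as $Y$. Put $m_{kl}=\mathbb E_O\|(OYO^T)_{kl}\|^{16}$. By (F3),
$$c\,\mathbb P(m_{kl}>M)\le\mathbb P(\|Y_{kl}\|^{16}>cM),$$
so $m_{kl}$ inherits the bounds just proved.

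Among non-hubs, $m_{kl}$ depends only on the classes of $k,l$ and on whether $k=l$. So at most six different variables occur, and their total coefficient in $\sum\pi_k\pi_lm_{kl}$ is at most $4$. The terms containing a hub involve $O(K^2)$ different variables, with total coefficient at most $4K\epsilon\to0$. Hence $\mathbb E_O\mathcal N(OYO^T)=\sum\pi_k\pi_lm_{kl}$ is controlled. The conditional Markov inequality gives the claim. ∎

### C. Theorem 1 for Gaussian entries

In both the original and the reference network, non-hubs have $u_a\le K^{-1/2}$, so $\sum u_a^3\le K^{-1/2}$. By Proposition S3, the two values of $\mathbb E\Psi$ differ by at most $CK^{-1/2}$ for large $K$.

Taking $\Phi=1$ shows that $\mathcal N$ is controlled for the original network too. In particular,
$$\sum_{k,l}w_kw_l\|Y_{kl}\|^{16}\quad\text{is tight as }N\to\infty.\tag{S10}$$
For general $\Phi$, let $N$, $K$ and $M$ tend to infinity in that order. We obtain
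$$\lim_{K\to\infty}\limsup_{N\to\infty}\big|\mathbb E\Phi(\mathbf p)-\mathbb E\Phi(\mathbf p^K)\big|=0,\tag{S11}$$
where $\mathbf p^K$ lists the power sums of $m$ independent copies of $\Pi^K$.

By (S9) the processes $\Pi^K$ are tight, and a subsequential limit $\Pi$ almost surely has no point on $\partial D$. So (S11) implies that $\mathbf p$ converges in law to the power sums of independent copies of $\Pi$. The power sums include the number of points, and they determine a finite configuration continuously. The discs $D$ exhaust $\mathbb H_\theta$. This proves the convergence of the edge processes, and it shows that $\Pi$ does not depend on the subsequence.

Finally, every $\theta\in\Delta$ arises from some sequence satisfying (D). Take the weights $\epsilon\theta^K$, with $K\to\infty$ slowly, and complete them by sufficiently light nodes. ∎

## S6. From Gaussian to sparse entries

We use Lindeberg replacement [18] along the Bernoulli interpolation of Knowles and Yin [19]. Only a one-sided inequality is needed.

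The weights are now the original ones. Put $R=Y/\sqrt\epsilon$ and
$$\mathcal Q=\sum_{k,l}(w_kw_l)^{3/2}\|R_{kl}\|^4,$$
again infinite if an eigenvalue lies on $\mathcal C$. Redefine $\Psi=\Phi(\mathbf p)\chi(\mathcal Q/M)$, which is smooth as before. By the Cauchy–Schwarz inequality, $\mathcal Q\le(\sum w_kw_l\|Y_{kl}\|^8)^{1/2}$. So $\mathcal Q$ is tight in the Gaussian case, by (S10).

For a pair $(i,j)$, define
$$\mathbf c=\omega^{-1}(e_i+\sqrt{w_i}R_{\cdot i}),\qquad\mathbf b=e_j^T+\sqrt{w_j}R_{j\cdot},\qquad \kappa=\sqrt{w_j}\,\mathbf c_j .$$
By the rank-one resolvent formula, adding $\delta$ to $\xi_{ij}$ has three effects:

- it multiplies $\det(\omega-A)$ by $1-\delta\kappa$;
- it adds $\delta\,\mathbf c\mathbf b/(1-\delta\kappa)$ to $R$;
- it divides each of $\mathbf c,\mathbf b,\kappa$ by $1-\delta\kappa$.

Write $|\mathbf c|^4=\sum_kw_k^{3/2}\|\mathbf c_k\|^4$, and likewise for $\mathbf b$. Put $q_{ij}=\|\kappa\|+|\mathbf c||\mathbf b|$. Each of the sums
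$$\sum_iw_i^{-1/2}|\mathbf c|^4,\qquad\sum_jw_j^{-1/2}|\mathbf b|^4,\qquad\sum_{i,j}(w_iw_j)^{-1/2}\|\kappa\|^4$$
is at most $C(1+\mathcal Q)$. Hence
$$\sum_{i,j}(w_iw_j)^{-1/2}q_{ij}^4\le C(1+\mathcal Q)^2.\tag{S12}$$

Freeze all entries except $y=\xi_{ij}$. The update rules give $|\Psi^{(k)}(y)|\le Cq_{ij}(y)^k\mathbf 1_{\mathcal Q(y)\le2M}$ for $k\le4$. Set
$$B=(w_iw_j)^{-1/16},\qquad Z_{ij}=\sup_{|y|\le B}q_{ij}(y)^4\mathbf 1_{\mathcal Q(y)\le2M}.$$
When $\mathcal Q\le2M$, (S12) gives $Bq_{ij}\le C\epsilon^{1/8}$. For large $N$, the update rules then show that
$$Z_{ij}\le Cq_{ij}(y)^4\mathbf 1_{\mathcal Q(y)\le3M}\qquad\text{for every }|y|\le B.\tag{S13}$$

Let $T$ be the cubic Taylor polynomial of $\Psi$ at $y=0$. We claim that, for all real $y$,
$$-Cy^4Z_{ij}\le\Psi(y)-T(y)\le Cy^4Z_{ij}+C|y|^3\mathbf 1_{|y|>B}.\tag{S14}$$
The upper bound is Taylor's theorem for $|y|\le B$, and it is immediate for $|y|>B$. For the lower bound there are three cases.

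- If $\mathcal Q(0)>2M$, then $T=0\le\Psi$.
- If $\mathcal Q(0)\le2M$ and $|y|q_{ij}(0)\le c$, then $q_{ij}\le2q_{ij}(0)$ between $0$ and $y$, and Taylor's theorem applies.
- If $\mathcal Q(0)\le2M$ and $|y|q_{ij}(0)>c$, then $|T(y)|\le Cy^4q_{ij}(0)^4$, while $\Psi\ge0$.

Under $\mathbb E_t$, let each entry independently have the law of $\xi_{ij}$ with probability $t$, and be real Gaussian otherwise. The derivative $\partial_t\mathbb E_t\Psi$ is the sum over $(i,j)$ of the effect of changing that entry from Gaussian to $\xi_{ij}$. The terms in $T$ cancel, because three moments match. Use the lower bound in (S14) for $\xi_{ij}$ and the upper bound for the Gaussian. Since $3\le3\mathbb E\xi_{ij}^4$, this gives
$$\partial_t\mathbb E_t\Psi\ge-C\beta\sum_{i,j}(w_iw_j)^{-1/2}\,\mathbb E_tZ_{ij}-C\sum_{i,j}(w_iw_j)^2,$$
where the last sum bounds the Gaussian tails beyond $B$.

The entry $(i,j)$ is independent of $Z_{ij}$ and lies in $[-B,B]$ with probability at least $1/2$. So (S13) gives $\mathbb E_tZ_{ij}\le C\,\mathbb E_t[q_{ij}^4\mathbf 1_{\mathcal Q\le3M}]$. By (S12),
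$$\mathbb E_1\Psi\ge\mathbb E_0\Psi-C(\beta+\epsilon^4).$$
Let $N\to\infty$ and then $M\to\infty$. We find $\liminf\mathbb E_1\Phi(\mathbf p)\ge\lim\mathbb E_0\Phi(\mathbf p)$. The same inequality for $1-\Phi$ gives equality of the limits. This completes the proof of Theorem 1. ∎

## S7. Density and distinctness of the limits

### A. Density

Take $\xi$ complex Gaussian. For $r=1+\epsilon x$ we have $F_w(r)=\epsilon^{-1}f_{w/\epsilon}(x)$ and $G_w(r)=\epsilon^{-1}g_{w/\epsilon}(x)$. By (S1) and Lemma S1, the mean measure of $\Pi_N$ converges vaguely to (3). It remains to show that the number $\nu$ of points in $D$ is uniformly integrable.

By (S3), given a point $z_1\in D$ and the vector $u$, the other eigenvalues are those of $B_u$ under its law weighted by $|\det(\omega(z_1)-B_u)|^2$. Consider
$$H(z)=\frac{\det(I-B_u/\omega(z))}{\det(I-B_u/\omega(z_1))}.$$
The weighted mean of $|H(z)|^2$ is a ratio of two expressions of the form (S2). By (S4),
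$$P_w(t)/(1+\epsilon t)\le\det(I+tV_u)\le P_w(t).$$
So Lemma S1 bounds this ratio on compact subsets of $\mathbb H_\theta$, uniformly in $u$, $z_1$ and large $N$. Since $H(z_1)=1$, the Poisson–Jensen formula on $D'$ bounds the weighted mean number of zeros in $D$. Hence $\mathbb E\nu(\nu-1)\le C\,\mathbb E\nu\le C'$, which proves (3).

### B. Distinctness

Suppose that $f_\theta g_\theta=f_{\tilde\theta}g_{\tilde\theta}$ for large $x$. Always $g_\theta(x)\sim1/x$, and $f_0$ is Gaussian. If $\theta_1>0$ has multiplicity $n$, then $Z_\theta$ is $\theta_1$ times a Gamma$(n)$ variable, plus an independent variable with exponential moments beyond $1/\theta_1$. Therefore
$$f_\theta(x)=e^{-x/\theta_1}\big[q(x)+O(e^{-cx})\big]$$
for a polynomial $q$ of degree $n-1$. It follows that $\tilde\theta_1=\theta_1$, which settles the case $\theta_1=0$. Otherwise, the two polynomials $q,\tilde q$ have equal degrees, and $qg_\theta-\tilde qg_{\tilde\theta}$ decays exponentially.

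For $t\ge0$ one has $|\phi_\theta(t+\mathrm iy)|\le e^{y^2/2}$, so each derivative of $\phi_\theta$ is bounded on $[0,\infty)$. Integrating by parts, $qg_\theta-\tilde qg_{\tilde\theta}$ is a polynomial plus the Laplace transform of the entire function $q(\partial)\phi_\theta-\tilde q(\partial)\phi_{\tilde\theta}$. By Watson's lemma, the polynomial and all Taylor coefficients of this entire function vanish. Thus $qg_\theta=\tilde qg_{\tilde\theta}$, and so $\tilde qf_\theta=qf_{\tilde\theta}$ for $x\geq x_0$, say.

Since $\mathbb Ee^{tZ_\theta}=1/\phi_\theta(-t)$, the function $\int_{x_0}^\infty e^{tx}f_\theta(x)\,dx$ continues meromorphically to $\operatorname{Re}t>0$. Its poles are the points $1/\theta_i$ with $i\geq1$ and $\theta_i>0$, and their orders are the multiplicities. Multiplying $f_\theta$ by a polynomial of degree $n-1$ raises every order by exactly $n-1$. Hence $\theta=\tilde\theta$, and Theorem 2 is proved. ∎

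## S8. The outermost eigenvalue

Let $d_j$ be the distance from the $j$th row of $A$ to the span of the preceding rows. The multisets $\{|\lambda_j|\}$ and $\{d_j\}$ have the same law. This is Kostlan's argument [20] in its form for invariant ensembles (see [16]), which we recall.

Multiply $A$ on the right by a Haar unitary matrix. This changes neither law and makes the density bi-unitarily invariant. Let $\Omega(\lambda)$ be its integral over triangular matrices with diagonal $\lambda$. It is symmetric and depends only on the moduli. The Schur and QR decompositions give diagonals with densities proportional to $\prod_{j<l}|\lambda_j-\lambda_l|^2\,\Omega$ and $\prod_j|\lambda_j|^{2(N-j)}\,\Omega$. Averaging the first over phases gives the symmetrisation of the second.

Put $x=\ell-\ln\ell+y$ and $r=1+w_1x$. Let $q_j$ be the conditional probability that $d_{j+1}^2>r$, given the first $j$ rows. By Freedman's theorem [21], if $\max q_j\to0$ and $\sum q_j\to c_\theta e^{-y}$ in probability, then the number of exceedances converges to a Poisson variable with that mean. We check these two conditions.

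*Upper bound.* The variable $Z'=\sum_{i\ge2}(w_i/w_1)(E_i-1)$ converges in law. Because $\theta_1>\theta_2$, $e^{Z'}$ is uniformly integrable and $\mathbb Ee^{Z'-1}\to c_\theta$. Conditioning on $Z'$ gives $w_1F_w(1+w_1x')\le e^{-x'}\mathbb Ee^{Z'-1}$. Also $G_w(1+w_1x')\le1/(w_1x')$ for $x'>0$. By (S1),
$$\mathbb E\sum_jq_j=r\int_r^\infty F_wG_w\le(c_\theta+o(1))\frac{e^{-x}}{w_1x}\to c_\theta e^{-y}.\tag{S15}$$

Let $P_j$ project onto the orthogonal complement of the first $j$ rows. Conditionally, $d_{j+1}^2$ has the law of $\sum\mu_iE_i$, where $\mu_i\le w_i$ are the ordered eigenvalues of $P_jWP_j$. In particular $q_j\le q_0\to0$.

*Lower bound.* Fix $T$ and consider $j\le j_*=T/(w_1x)$. Then $\sum\mu_i\ge1-T/x$, and $\mathbb P(\sum\mu_i(E_i-1)<-\delta)\le e^{-\delta^2/(2\epsilon^2)}$. By a union bound, $d_j^2\ge1-o(1)$ for all these $j$, with probability tending to one.

Writing $A_l$ for the rows, the Gram–Schmidt procedure gives
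$$\sum_i(w_i-\mu_i)=\sum_{l\le j}\frac{\|W^{1/2}P_{l-1}A_l\|^2}{d_l^2},\qquad1-\|P_je_1\|^2=\sum_{l\le j}\frac{|\langle P_{l-1}e_1,A_l\rangle|^2}{d_l^2},$$
with Euclidean norms. The numerators in the first sum have conditional mean at most $\epsilon^2$, and $j_*\epsilon^2=o(w_1)$. So the first sum is $o(w_1)$ in probability. The numerators in the second sum are at most $w_1$ times independent standard exponentials. By the law of large numbers,
$$\mu_1\ge w_1\|P_je_1\|^2\ge w_1\big[1-jw_1-o(1/x)\big]$$
in probability, uniformly in $j\le j_*$.

Now $r-\sum_{i\ge2}\mu_iE_i=w_1[x+1-Z'+o(1)]$ in probability. Integrating first over $E_1$ and then using Fatou's lemma gives, uniformly in $j\le j_*$,
$$q_j\ge(c_\theta-o(1))\,e^{-x-xjw_1}.$$
Hence $\sum q_j\ge c_\theta e^{-y}(1-e^{-T})-o(1)$ in probability. Since $T$ is arbitrary, this and (S15) force $\sum q_j\to c_\theta e^{-y}$ in probability. Theorem 3 follows. ∎
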